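# The Worst Case of Cascading and Cascade Routing for LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

The cascading and cascade routing strategies of Dekoninck, Baader and Vechev score sets of models as if every member will be run, run one member, and plan again. We bound how far these strategies can fall below the best adaptive strategy when all estimates are exact and all hyperparameters are tuned. Budgets constrain expected cost, and a strategy may stop before its first call. For $k$ models whose qualities are independent given the query, we prove three results. (1) Their cascade matches the best cascade in the same order with $2k/(k+1)$ times its budget. No cascade that sees only supermodel estimates and past qualities has a smaller worst-case factor. (2) At equal budget, cascade routing guarantees exactly a $1-1/e$ fraction of the optimal quality, and a threshold cascade can outperform it by a factor approaching $e/(e-1)$. (3) With $\beta\ge1$ times the budget, its worst-case relative loss is $\Theta(\beta^{-2})$. No finite budget factor closes the gap, even for two models with binary qualities. Without independence, neither strategy has any constant guarantee.

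## 1 Introduction

A system with several large language models (LLMs) must decide which ones to call and when to accept an answer. Dekoninck et al. (2025) give a common framework for these decisions and report clear gains over routers and threshold cascades. We ask how much room for improvement their strategies leave.

**Planning with Supermodels** A *supermodel* is a set of models, valued by the expected quality of its best answer and charged the sum of its costs. At step $j$, the strategies select a supermodel that maximizes quality minus $\lambda_j$ times cost. They run one member and repeat. Cascading considers prefixes of a fixed order, while cascade routing considers all sets.

**Optimal for a Proxy** The optimality theorems of Dekoninck et al. hold the current estimates fixed at each step. A supermodel is thus charged for calls that an early success would cancel. Their work identifies estimation accuracy as the main limit on performance, and does not bound the loss that remains when estimates are exact.

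**Beyond Adaptivity Gaps** Known adaptivity gaps compare adaptive strategies with a set chosen once (Asadpour & Nazerzadeh, 2016; Bradac et al., 2019). They do not settle our question. The standard hard instance consists of many identical cheap models that rarely succeed, and cascade routing solves it optimally because it stops after a success. A lower bound must defeat both replanning and the separately tuned prices $\lambda_1,\dots,\lambda_k$.

**This Work: Worst-Case Tradeoffs** We give a strategy $\beta$ times the budget of an optimal competitor and measure the largest fraction of the competitor's quality that it can lose. With exact estimates and qualities that are independent given the query, we obtain:

| Strategy | Competitor | Worst-case relative loss |
|---|---|---|
| Cascading, $k$ models | best cascade in the same order | exactly $\max\{0,\,1-\beta\frac{k+1}{2k}\}$ |
| Cascade routing, $\beta\le1$ | best strategy | exactly $e^{-\beta}$ |
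| Cascade routing, $\beta\ge1$ | best strategy | between $\frac1{(2\beta+1)^2}$ and $\frac4{e(\beta+1)^2}$ |

**Key Contributions**

- For independent models, we find the exact guarantee of the supermodel cascade and show that no other use of the same estimates improves it (§3).
- For independent models, we find the guarantee of cascade routing exactly for $\beta\le1$, and its loss within a factor of six for every larger $\beta$ (§4).
- We show that two dependent models suffice to remove every constant guarantee (§5).

## 2 Model Selection as Replanning

This section fixes the setting. Its two lemmas are proved in App. A.

**Brief Overview** We define instances, restate the two strategies with exact estimates, and record two properties that they share.

**Quality and Cost** An *instance* has a distribution over finitely many queries $x$ and models $m_1,\dots,m_k$. On query $x$, model $m_i$ has a cost $c_i(x)>0$ and a random quality $Q_i\in[0,1]$ with finitely many values. The instance is *independent* if $Q_1,\dots,Q_k$ are independent given $x$.

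A *strategy* knows the instance and sees $x$. It runs models one at a time, each at most once, and sees $Q_i$ after running $m_i$. It may randomize. On stopping, it receives the largest quality $y$ seen so far, where initially $y=0$. Its *quality* and *cost* are expectations over all randomness.

Let $\mathrm{OPT}(B)$ be the best quality at cost at most $B$. Let $\mathrm{OPT}_{\rm ord}(B)$ be the same quantity for *cascades*, which run $m_1,m_2,\dots$ in order without skipping.

We allow stopping before the first call, as Algorithm 3 of Dekoninck et al. does. App. E shows that our three main lower bounds survive a compulsory first call, with at most one extra model.

**Supermodels** For a set $M$ of unused models, define its *gain* and cost by
$$g(M)=\mathbb E\Big[\big(\max_{i\in M}Q_i-y\big)^+\,\Big|\,x,\text{ history}\Big],\qquad c(M)=\sum_{i\in M}c_i(x),$$
with $g(\emptyset)=0$. Its *score* at price $\lambda$ is $g(M)-\lambda c(M)$. This differs from the tradeoff of Dekoninck et al. by a term that is the same for all $M$. Gains are subadditive: $g(M)\le\sum_{i\in M}g(\{i\})$.

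**Definition 1 (Supermodel Strategies).** A *setting* consists of $\lambda_1,\dots,\lambda_k\ge0$ and $\gamma\in[0,1]$. At step $j$, consider the admissible sets of maximum score at price $\lambda_j$. Select the cheapest with probability $\gamma$ and the most expensive otherwise. Stop if the selected set is empty.

- In *cascading*, the admissible sets are $\emptyset$ and $\{j,\dots,i\}$ for $i\ge j$. The next call is $m_j$.
- In *cascade routing*, all sets of unused models are admissible. The next call is the cheapest member of the selected set.

Remaining ties follow a fixed order.

We write $\mathrm{CAS}(B)$ and $\mathrm{CR}(B)$ for the suprema of their qualities over all settings of cost at most $B$. Our lower bounds cover all settings. Our guarantees need only *constant* settings, in which all $\lambda_j$ equal one price $\lambda$.

**Lemma 1 (Replanning).** *For either strategy with a constant setting, and after any history, the expected future increase in $y$ minus $\lambda$ times the expected future cost is at least the largest admissible score.*

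This is the classical property of open-loop feedback control (Bertsekas, 2005).

**Lemma 2 (Meeting the Budget).** *For either strategy and every $C>0$, some constant setting has a cost $C'\le C$ with $\lambda C'=\lambda C$.*

## 3 Cascading as a Two-Approximation in Budget

We begin with a fixed model order. The proofs are in App. B.

**Brief Overview** We state the guarantee, show that supermodel estimates cannot support a better one, and compare with threshold cascades. Throughout, $\kappa_k=2k/(k+1)$.

**Theorem 1 (Cascading Guarantee).** *For every independent instance with $k$ models and all $B,\beta>0$,*
$$\mathrm{CAS}(\beta B)\ge\min\{1,\beta/\kappa_k\}\cdot\mathrm{OPT}_{\rm ord}(B).$$

**Limits of the Estimates** One might hope to improve this with a richer decision rule, such as a learned one. The next definition includes every rule with the same inputs.

**Definition 2 (Estimate-Based Cascade).** A cascade is *estimate-based* if each decision is a possibly randomized function of the qualities observed so far and of the values $(g(M),c(M))$ of the admissible sets at the current and earlier steps. The function may be tailored to the instance, but it has no other access to $x$.

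**Theorem 2 (Cascading Lower Bound).** *For all $k\ge1$ and $\beta,\varepsilon>0$, there are an independent instance with $k$ models and a budget $B$ with $\mathrm{OPT}_{\rm ord}(B)>0$ such that every estimate-based cascade of cost at most $\beta B$ has quality at most $(\beta/\kappa_k+\varepsilon)\,\mathrm{OPT}_{\rm ord}(B)$.*

On independent instances, the cascade of Dekoninck et al. is therefore minimax optimal among estimate-based cascades, for every $k$ and $\beta$.

**Example** Take three models of unit cost. On a *steady* query, their qualities are $1/3$, $2/3$ and $1$. On a *lottery* query, their qualities are binary, with success probabilities $1/3$, $1/2$ and $1$. On both queries the prefixes have gains $1/3$, $2/3$ and $1$. Yet reaching quality $1$ costs $3$ on the first query and only $2$ on average on the second. When lottery queries are rare, an estimate-based cascade spends almost all of its budget on steady ones.

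**Prior Work** Earlier cascades continue while the last observed score is below a threshold (Chen et al., 2023). Dekoninck et al. present their cascade as an improvement on this rule, and attribute the exceptions in their experiments to tuning and to the choice of the returned answer. The ranking can reverse without either cause.

**Corollary 1 (Thresholds Can Win).** *For all $k\ge1$ and $\varepsilon>0$, some independent instance with $k+1$ models has a threshold cascade of cost $B$ and quality $V>0$ with $\mathrm{CAS}(B)\le(1/\kappa_k+\varepsilon)V$.*

## 4 Cascade Routing as Approximate Search

We now allow any order and compete with all strategies. The proofs are in App. C.

**Brief Overview** We give a guarantee with two regimes, followed by one hard instance for each.

**Theorem 3 (Cascade Routing Guarantee).** *For every independent instance and every $B>0$,*
$$\mathrm{CR}(\beta B)\ge\mathrm{OPT}(B)\cdot\begin{cases}1-e^{-\beta},&0<\beta\le1,\\[2pt]1-\dfrac4{e(\beta+1)^2},&\beta\ge1.\end{cases}$$

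The first case combines Lemmas 1 and 2 with the standard correlation gap argument. For large $\beta$, that argument only bounds the loss by $1/(e\beta)$. The quadratic rate also uses the fact that, when cascade routing stops, no remaining model is worth more than its price.

**Equal Budgets** For $\beta\le1$, replanning and step-dependent prices add nothing in the worst case.

**Theorem 4 (Ladder Lower Bound).** *For every $\varepsilon\in(0,1/4)$, there is an independent instance with query-independent costs on which a threshold cascade over a subset of the models has quality at least $1-\varepsilon$ and cost at most $1+\varepsilon$, while*
$$\mathrm{CR}(C)\le1-e^{-C}+4\varepsilon\qquad\text{for all }C>0.$$
*The bound also holds for random mixtures of settings.*

The instance has many cheap *tickets* that rarely succeed. It also has a *ladder* of deterministic models, which score slightly better than batches of tickets. Cascade routing takes a rung of the ladder instead of trying tickets until one succeeds.

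**Step-Dependent Prices** A tuned schedule could escape the ladder. It could take a low rung at a high price and then lower the price slightly, which makes tickets attractive. We prevent this by delaying the first rung by a random number of steps. Tickets are then run only until the rounded price returns to its value at that step. Any sequence over a small alphabet has a short average return time, so few tickets are run.

**Larger Budgets** The slow decay for large $\beta$ already occurs with two models.

**Theorem 5 (Two-Model Lower Bound).** *For all $\beta,\varepsilon>0$, there are an independent instance with two models, binary qualities and query-dependent costs, and a budget $B$ with $\mathrm{OPT}(B)>0$, such that*
$$\mathrm{CR}(\beta B)\le\Big(1-\frac1{(2\beta+1)^2}+\varepsilon\Big)\mathrm{OPT}(B).$$
*This holds whichever member of the selected set is run. For random mixtures of settings, it holds with $3(3\beta+1)^2$ in place of $(2\beta+1)^2$.*

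**Example** On most queries, let a nearly free model succeed 99% of the time, and let a model of cost $1$ always succeed. The pair scores worse than the large model alone, although calling the small one first saves about 99% of the cost. At prices in $(0,0.01]$, cascade routing therefore skips the small model. Now add a few hard queries that are only attempted at such prices. In the full instance of App. C, the best possible quality costs at most $0.02$, while cascade routing pays at least $0.98$ for it.

**Corollary 2 (Worst-Case Loss).** *Let $\ell(\beta)$ be the supremum of $1-\mathrm{CR}(\beta B)/\mathrm{OPT}(B)$ over independent instances and budgets with $\mathrm{OPT}(B)>0$. Then $\ell(\beta)=e^{-\beta}$ for $0<\beta\le1$, and*
$$\max\Big\{e^{-\beta},\frac1{(2\beta+1)^2}\Big\}\le\ell(\beta)\le\frac4{e(\beta+1)^2}\qquad\text{for }\beta\ge1.$$
*In particular, as $\varepsilon\to0$, a budget factor $\Theta(\varepsilon^{-1/2})$ is necessary and sufficient to guarantee a $1-\varepsilon$ fraction of the optimum.*

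## 5 Dependence as a Failure Mode

The framework also lets one answer change the estimates of other models. Even with exact Bayesian updates, the guarantees above do not extend to this case. The proof is in App. D.

**Theorem 6 (Dependent Models).** *For all $\beta,\varepsilon>0$, there are an instance with two dependent models and a budget $B$ such that*
$$\max\{\mathrm{CAS}(\beta B),\mathrm{CR}(\beta B)\}<\varepsilon\,\mathrm{OPT}_{\rm ord}(B).$$

## 6 Related Work

**Routing and Cascading** Dekoninck et al. (2025) introduced the strategies studied here. Bouchard (2026) gives first-order conditions for optimal cascade thresholds. Huang et al. (2026) show that a smaller prediction error can lead to worse routing decisions. Our instances have no prediction error. Belloni et al. (2026) and Fisch et al. (2026) design model selection methods from the Pandora's box problem of Weitzman (1979). We know of no earlier worst-case ratio for either supermodel strategy.

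**Search and Probing** Choosing one supermodel is a simultaneous search problem (Chade & Smith, 2006). The factor $1-1/e$ for independently rounded sets is well known (Agrawal et al., 2012; Asadpour & Nazerzadeh, 2016). Gupta et al. (2017) analyze probing by following a random path of the adaptive strategy. Bradac et al. (2019) obtain the tight factor $2$ for monotone submodular objectives this way, and Dughmi et al. (2026) apply the method to batched search. Lemma 3 sharpens that factor to $\kappa_k$ for maxima in a fixed order. Lemma 5 adapts the data-dependent bound of Golovin & Krause (2011). Barak et al. (2025) characterize the loss of one-shot search when costs are subtracted from rewards. They also hide rare good items among indistinguishable bad ones, a device that Theorem 2 shares. Lemma 6 is a finite form of the recurrence argument of Kac (1947).

## 7 Conclusion

For independent models with exact estimates, we determined the worst-case tradeoff of the supermodel cascade, and that of cascade routing up to equal budget. Beyond equal budget, the loss of cascade routing decays quadratically; its exact constant remains open. These losses come from charging a supermodel for all of its members, so they persist with perfect estimators. Our instances are constructed, and we make no claim about the size of the gaps on existing benchmarks.

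## A Replanning

**Proof of Lemma 1.** We use induction on the number of unused models. If none remain, both sides are zero. Otherwise, condition on the selected set $M$, which has maximum score. If $M=\emptyset$, both sides are again zero.

If a member $i$ is run, let $y'$ and $g'$ be the new best quality and gain function. The set $M\setminus\{i\}$ is admissible at the next step. By induction, the quantity in the lemma is at least
$$\mathbb E\big[y'-y-\lambda c_i+g'(M\setminus\{i\})-\lambda c(M\setminus\{i\})\big]=g(M)-\lambda c(M).\qquad\square$$

**Proof of Lemma 2.** Call a positive price *critical* if two admissible sets of different costs have equal scores at some query and history. There are finitely many critical prices $a_1<\dots<a_r$. Put $a_0=0$ and $a_{r+1}=\infty$.

On each interval $(a_t,a_{t+1})$, the maximizers at every history are fixed and share one cost. All constant settings with a price in that interval therefore define the same strategy $s_t$. The strategy $s_r$ has cost zero.

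The cheapest maximizers at $a_t$ are exactly the maximizers just above $a_t$, and for $t\ge1$ the most expensive ones are the maximizers just below. So at price $a_t$, the choice $\gamma=1$ gives $s_t$, and for $t\ge1$ the choice $\gamma=0$ gives $s_{t-1}$.

If $s_0$ costs at most $C$, take $\lambda=0$ and $\gamma=1$. Otherwise, choose $t$ with $\mathrm{cost}(s_{t-1})>C\ge\mathrm{cost}(s_t)$. At price $a_t$ the cost is a polynomial in $\gamma$, so it equals $C$ for some $\gamma\in[0,1]$. $\square$

## B Cascading

We first compare adaptive stopping with fixed prefixes.

**Lemma 3.** *In an independent instance with $k$ models, suppose that after some history every admissible prefix satisfies $g(M)\le\lambda c(M)$. Then every continuation as a cascade increases $y$ in expectation by at most $\kappa_k\lambda$ times its expected future cost.*

*Proof.* Renumber the unused models $1,\dots,n$, where $n\le k$, and let $\sigma$ be the number of them that the continuation runs. Fix $\theta\ge y$, and let $T$ be the first index with $Q_T>\theta$, or $\infty$ if there is none. Put
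$$w_i=\Pr(T=i),\qquad s_i=\Pr(T\ge i),\qquad r_i=\Pr(\sigma\ge i\mid T\ge i),$$
with $r_i=0$ if $s_i=0$.

The event $\{\sigma\ge i\}$ depends only on $Q_1,\dots,Q_{i-1}$ and the strategy's coins. By independence, $\Pr(T=i\le\sigma)=w_ir_i$. For the same reason, if $s_{i+1}>0$ then
$$r_{i+1}\le\Pr(\sigma\ge i\mid T\ge i+1)=r_i.$$

For $m\le n$, let $v=\sum_{i\le m}w_i\le1$. Since $s_i=1-\sum_{l<i}w_l$, the Cauchy–Schwarz inequality gives
$$\sum_{i\le m}w_is_i=v-\frac{v^2-\sum_{i\le m}w_i^2}{2}\ge v-\frac{v^2}2\Big(1-\frac1k\Big)\ge\frac v{\kappa_k}.$$
Multiply by $r_m-r_{m+1}\ge0$, with $r_{n+1}=0$, and sum over $m$. This yields $\sum_iw_is_ir_i\ge\Pr(T\le\sigma)/\kappa_k$.

Let $\sigma'$ have the distribution of $\sigma$ and be independent of all qualities. Since $\Pr(\sigma\ge i)\ge s_ir_i$,
$$\Pr(T\le\sigma')=\sum_iw_i\Pr(\sigma\ge i)\ge\Pr(T\le\sigma)/\kappa_k.$$
Integrating over $\theta\in[y,1]$ bounds the expected increase in $y$ by
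$$\kappa_k\,\mathbb E\,g(\{1,\dots,\sigma'\})\le\kappa_k\lambda\,\mathbb E\,c(\{1,\dots,\sigma\}).\qquad\square$$

**Proof of Theorem 1.** Take the setting of Lemma 2 for $C=\beta B$, and let $A$ be its quality. For a history $h$, let $U(h)$ be the quantity in Lemma 1, so $U(h)\ge0$. Let $W(h)$ be the maximum, over continuations as a cascade, of the expected increase in $y$ minus $\kappa_k\lambda$ times the expected future cost.

We show $U\ge W$ by backward induction. If $\emptyset$ has maximum score at $h$, which includes the case that no model remains, then $W(h)=0$ by Lemma 3. Otherwise the cascade surely runs the next model $m_j$. Writing $h'$ for the next history,
$$U(h)=\mathbb E[y'-y-\lambda c_j+U(h')]\ge\mathbb E[y'-y-\kappa_k\lambda c_j+W(h')].$$
Since $W(h)$ is the maximum of zero and the right-hand side, $U(h)\ge W(h)$.

Averaging over queries gives
$$A-\lambda\beta B\ge\max\{0,\ \mathrm{OPT}_{\rm ord}(B)-\kappa_k\lambda B\}.$$
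If $\beta\ge\kappa_k$, then $A\ge\mathrm{OPT}_{\rm ord}(B)$. Otherwise the maximum is at least $\beta/\kappa_k$ times its second argument, which gives $A\ge(\beta/\kappa_k)\mathrm{OPT}_{\rm ord}(B)$. $\square$

**Proof of Theorem 2.** All costs are $1$. With probability $1-\alpha$ the query is steady, and $Q_i=i/k$. With probability $\alpha$ it is a lottery, and the $Q_i$ are independent Bernoulli variables with means $1/(k-i+1)$. On a lottery, the first success is uniform on $\{1,\dots,k\}$. Hence the prefix of length $i$ has gain $i/k$ on both queries.

Consider the cascade that serves only lotteries and stops at the first success. It has cost $B=\alpha(k+1)/2$ and quality $\alpha$.

An estimate-based cascade makes its first call with the same probability on both queries. If its cost is at most $\beta B$, then so is this probability. Lotteries thus contribute at most $\alpha\beta B$ to its quality. On steady queries, quality equals cost divided by $k$, so they contribute at most $\beta B/k$. The ratio to $\mathrm{OPT}_{\rm ord}(B)\ge\alpha$ is at most
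$$\beta\,\frac{k+1}2\Big(\frac1k+\alpha\Big),$$
which tends to $\beta/\kappa_k$ as $\alpha\to0$. $\square$

**Proof of Corollary 1.** Let $\xi=\alpha^2$, and prepend a model $m_0$ of cost $\xi$ to the previous instance. On steady queries, set $Q_i=\xi+(1-\xi)i/k$ for $0\le i\le k$. On lotteries, set $Q_0=0$ and give each success quality $1-2\xi$. Running $m_0$ and continuing while the last quality is below $\xi$ has cost $B=\xi+\alpha(k+1)/2$ and quality $V\ge\alpha(1-2\xi)$.

In each of the first two steps, every nonempty admissible set scores strictly higher on a steady query than on a lottery. A setting that ever runs $m_1$ on a lottery therefore always runs it on a steady query. It costs at least $1-\alpha$, which exceeds $B$ for small $\alpha$. So $\mathrm{CAS}(B)\le\xi+B/k$, and $(\xi+B/k)/(\alpha(1-2\xi))\to1/\kappa_k$ as $\alpha\to0$. $\square$

## C Cascade Routing

### C.1 The Guarantee

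Fix an independent instance and a strategy $\pi$ of quality $V$ and cost at most $B$. We repeatedly use that, once the query and a strategy's coins are fixed, whether it runs $m_i$ is determined by the qualities other than $Q_i$.

Define $\varphi(b)=1-e^{-b}$ for $0<b\le1$, and $\varphi(b)=1-1/(eb)$ for $b\ge1$.

**Lemma 4.** *For every $b>0$, some random set $M$, drawn knowing only $x$, has expected cost at most $bB$ and expected initial gain at least $\varphi(b)V$.*

*Proof.* Condition on $x$, and let $u_i$ be the probability that $\pi$ runs $m_i$. Include each $i$ in $M$ independently with probability $\min\{1,bu_i\}$. The cost bound is immediate.

Fix $\theta\in[0,1)$. Let $p_i=\Pr(Q_i>\theta)$, and let $v$ be the probability that $\pi$ obtains a quality above $\theta$. It suffices to show that $M$ does so with probability at least $\varphi(b)v$, and then integrate over $\theta$ and $x$.

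For $b\le1$, put $s=\sum_iu_ip_i$. Then $v\le\min\{1,s\}$. The set $M$ succeeds with probability at least $1-e^{-bs}\ge(1-e^{-b})\min\{1,s\}$.

For $b\ge1$, put
$$F=\{i:bu_i\ge1\},\qquad d=\prod_{i\in F}(1-p_i),\qquad s=\min\Big\{d,\sum_{i\notin F}u_ip_i\Big\}.$$
A union bound and $v\le1$ give $v\le1-d+s$. The set $M$ succeeds with probability at least $1-de^{-bs}$. It remains to check that
$$1-de^{-bs}\ge\varphi(b)(1-d+s)\qquad\text{for }0\le s\le d.$$
The left side is concave in $s$ and the right side is linear. The inequality is clear at $s=0$, and at $s=d$ it follows from $de^{-bd}\le1/(eb)$. $\square$

**Lemma 5.** *If cascade routing with a constant price $\lambda$ has quality $A$, then $V-A\le\lambda B$.*

*Proof.* Run both strategies on the same query and qualities, with independent coins. Let $Y$ be the final quality of cascade routing. Let $E_i$ be the event that $\pi$ runs $m_i$ and cascade routing does not. The final quality of $\pi$ is at most
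$$Y+\sum_i\mathbf 1_{E_i}(Q_i-Y)^+.$$

Given the query and the coins, the qualities other than $Q_i$ determine $E_i$, and they determine $Y$ on $E_i$. Averaging over $Q_i$ therefore replaces $(Q_i-Y)^+$ by the gain $g(\{i\})$ at the moment cascade routing stopped. The empty set then had maximum score, so $g(\{i\})\le\lambda c_i(x)$. Summing gives $V-A\le\lambda\,\mathbb E\sum_i\mathbf 1_{E_i}c_i(x)\le\lambda B$. $\square$

**Proof of Theorem 3.** Take the setting of Lemma 2 for $C=\beta B$, and let $A$ be its quality. By Lemmas 1 and 4,
$$A-\lambda\beta B\ge\varphi(b)V-\lambda bB\qquad\text{for all }b>0.$$
For $\beta\le1$, take $b=\beta$. For $\beta\ge1$, take $b=(\beta+1)/2$, so that $\beta-b=b-1\ge0$. Lemma 5 gives
$$V-A\le\frac V{eb}-(b-1)\lambda B\le\frac V{eb}-(b-1)(V-A).$$
Hence $V-A\le V/(eb^2)=4V/(e(\beta+1)^2)$. Taking the supremum over $\pi$ completes the proof. $\square$

### C.2 The Ladder Instance

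Fix $\varepsilon\in(0,1/4)$ and put
$$H=\Big\lceil\frac{\ln(1/\varepsilon)}\varepsilon\Big\rceil,\qquad p=\frac\varepsilon{2(H+1)},\qquad N=\Big\lceil\frac{\ln(1/\varepsilon)}p\Big\rceil,\qquad\eta=\frac\varepsilon N.$$
Let $z_n=(1-\varepsilon)^n$ for $0\le n<H$, and let $z_H=0$. The query $x$ is uniform on $\{1,\dots,N\}$. The models are as follows.

| Models | Number | Cost | Quality |
|---|---|---|---|
| rung $n$, for $1\le n\le H$ | one each | $n\varepsilon$ | $1-z_n$ |
| tickets | $N$ | $(1+\varepsilon)p$ | Bernoulli$(p)$ |
| delays | $N$ | $\eta/2$ | Bernoulli$(\eta)$ for the first $x$, called *live*; $0$ for the rest |
| blanks | $\lceil4/(\eta\varepsilon^2)\rceil$ | $\eta/4$ | $0$ |

The costs strictly decrease down the table. Also $H\varepsilon>1$ and $(1+\varepsilon)(1-p)>1$. Fix any setting of cascade routing.

**Zero Prices** The blanks serve only to handle steps with $\lambda_j=0$. Call a step *active* if it begins with $y<1$ and an unused blank. The active steps form an initial segment of the run.

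At an active step of price zero, the maximizers are exactly the sets that contain rung $H$. The cheapest is rung $H$ alone, and running it ends the active steps. The most expensive contains every unused model, so a blank is run.

Let $\mu_1,\mu_2,\dots$ be the positive prices of the setting in order, padded at the end with ones. We call the step with the $i$-th positive price *round $i$*, and define its *level* as
$$L_i=\min\{n:z_n\le\mu_i\}\in\{0,\dots,H\}.$$

**Lemma 6.** *Let $R_i=\inf\{d\ge1:L_{i+d}=L_i\}$. Then $\mathbb E_x\min\{N,R_{x+1}\}\le2(H+1)$.*

*Proof.* Consider the indices in $\{2,\dots,N+1\}$ with a given level. The values $R_i$ of all but the last such index telescope to at most $N$. The last index contributes at most $N$. Sum over the $H+1$ levels and divide by $N$. $\square$

**Lemma 7.** *An active round with $y=0$ and price $\lambda$ does one of four things: it stops, runs rung $H$, runs a live delay, or runs a rung $n<H$ with $z_n\le\lambda$. The last case occurs only when no live delay remains.*

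*Proof.* No rung has been run yet. As $\lambda>0$, a maximizer contains at most one rung and no model whose quality is surely zero. Suppose it contains rung $n$, with $n=0$ meaning none, together with $t$ tickets and $d$ live delays. Its gain is $1-z_nw$, where $w=(1-p)^t(1-\eta)^d$. If $n=H$, then $t=d=0$. Assume now that $n<H$.

Moving up one rung adds at least $\varepsilon z_nw$ to the gain and adds $\varepsilon$ to the cost. Hence
$$z_nw\le\lambda.\tag{1}$$
If $t\ge1$, removing a ticket loses a gain of $z_nwp/(1-p)<\lambda(1+\varepsilon)p$, and so raises the score. Thus $t=0$. If $n=0$, the round therefore stops or runs a live delay.

If $n\ge1$, moving down one rung loses a gain of $\varepsilon z_nw/(1-\varepsilon)$ and saves a cost of $\varepsilon$. Hence $z_nw\ge(1-\varepsilon)\lambda>\lambda/2$. Adding another live delay would then gain $z_nw\eta>\lambda\eta/2$. So the maximizer contains every unused live delay. If there is one, a live delay is the cheapest member. If there is none, then $w=1$, rung $n$ is run, and (1) gives $z_n\le\lambda$. $\square$

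**Lemma 8.** *Suppose that no live delay remains and $y=1-z_n$ with $1\le n<H$. Then a round with price $\lambda\ge z_n$ stops.*

*Proof.* By subadditivity, it suffices to show that every single model has a negative score. A ticket gains $z_np<\lambda(1+\varepsilon)p$. A rung $m$ with $n<m<H$ gains $z_n-z_m\le z_n(m-n)\varepsilon<\lambda m\varepsilon$. Rung $H$ gains $z_n<\lambda H\varepsilon$. All other unused models gain zero. $\square$

**Proof of Theorem 4.** Running tickets until the first success has quality $1-(1-p)^N\ge1-\varepsilon$. It makes at most $1/p$ calls in expectation, so it costs at most $1+\varepsilon$.

Now take a setting, or a mixture of settings, of cost at most $C$. We may assume $C\le1/\varepsilon$, since otherwise the claimed bound exceeds one.

Suppose an active step runs a ticket. By Lemma 7, rounds $1,\dots,x$ ran the live delays, and round $x+1$ ran a rung $n<H$ with $n\ge L_{x+1}$. At every later active step, $y=1-z_{n'}$ for some $n\le n'<H$. By Lemma 8, the run stops at the next round of level $L_{x+1}$ if it is still active. So active steps run at most $\min\{N,R_{x+1}\}$ tickets.

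Each of the following events therefore has probability at most $\varepsilon$.

1. A ticket succeeds in an active step. By Lemma 6, the probability is at most $2(H+1)p=\varepsilon$ for every setting.
2. A delay succeeds. The probability is at most $N\eta=\varepsilon$.
3. All blanks are run. They cost at least $\varepsilon^{-2}$ in total, so Markov's inequality gives at most $C\varepsilon^2\le\varepsilon$.

Outside these events, the final quality is $1-z_n$, where $n$ is the highest rung run, or zero if there is none.

We claim that $z_n\ge e^{-u}-\varepsilon$ for $u=n\varepsilon$. For $n=H$, this follows from the choice of $H$. For $n<H$,
$$z_n\ge e^{-u/(1-\varepsilon)}\ge e^{-u}-\frac{\varepsilon\,ue^{-u}}{1-\varepsilon}\ge e^{-u}-\varepsilon.$$
Since $\mathbb Eu\le C$, Jensen's inequality bounds the quality by $\mathbb E[1-e^{-u}]+4\varepsilon\le1-e^{-C}+4\varepsilon$. $\square$

### C.3 The Two-Model Instance

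**Proof of Theorem 5.** Let $\delta\in(0,1/2)$. Each model entry below gives a cost and a success probability.

| Query | Probability | $m_1$ | $m_2$ |
|---|---|---|---|
| easy | $1-2\delta$ | $(\delta^2,\ 1-\delta)$ | $(1,\ 1)$ |
| hard | $\delta$ | $(1,\ 0)$ | $(1,\ \delta)$ |
| hopeless | $\delta$ | $(1/\delta,\ 0)$ | $(1/\delta,\ 0)$ |

On easy queries, run $m_1$ and call $m_2$ after a failure. On hard queries, run $m_2$. This costs $(1-2\delta)(\delta^2+\delta)+\delta\le2\delta$. It attains the largest possible quality, $1-2\delta+\delta^2$. So for $B=2\delta$ we have $\mathrm{OPT}(B)=(1-\delta)^2$.

There are three cases for cascade routing.

- If $\lambda_1>\delta$, it stops at once on hard queries. Its quality is at most $1-2\delta$.
- If $0<\lambda_1\le\delta$, then $\{2\}$ is the unique maximizer on easy queries. Indeed, its score $1-\lambda_1$ exceeds each of $0$, $1-\delta-\lambda_1\delta^2$ and $1-\lambda_1-\lambda_1\delta^2$. The cost is at least $1-2\delta$.
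- If $\lambda_1=0$, it selects $\{2\}$ on easy queries with probability $\gamma$. It selects $\{1,2\}$ on hopeless queries with probability $1-\gamma$. The cost is at least $\gamma(1-2\delta)+(1-\gamma)\ge1-2\delta$.

None of these cases depends on which member of the selected set is run.

If $\delta<1/(2\beta+2)$, then $\beta B<1-2\delta$, and only the first case is affordable. The relative loss is at least $\delta^2/(1-\delta)^2$. This tends to $(2\beta+1)^{-2}$ as $\delta\uparrow1/(2\beta+2)$.

For mixtures, take $\delta=1/(3\beta+2)$. Settings from the last two cases have total weight at most $\beta B/(1-2\delta)=2/3$. The relative loss is therefore at least $\delta^2/(3(1-\delta)^2)=1/(3(3\beta+1)^2)$. $\square$

**Proof of Corollary 2.** The upper bounds are Theorem 3. Theorem 4, with $B=1+\varepsilon$ and $\varepsilon\to0$, gives $\ell(\beta)\ge e^{-\beta}$. Theorem 5 gives the other lower bound. $\square$

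## D Dependent Models

**Proof of Theorem 6.** Take two equally likely queries and $0<p<\min\{1/2,\,1/(2\beta),\,\varepsilon/(4\beta)\}$. On the first query, $Q_2$ is Bernoulli$(p)$, $Q_1=pQ_2$, and the costs are $c_1=p$ and $c_2=1$. On the second, both models have cost $1$ and quality $2p$.

Serve only the first query, running $m_1$ and then $m_2$ if $Q_1>0$. This cascade has cost $B=p$ and quality $p/2$.

On the first query, every set initially satisfies $g(M)\le p\,c(M)$. Either supermodel strategy makes a call there only if $\lambda_1\le p$. In that case it always makes a call on the second query, and its cost is at least $1/2>\beta B$. An affordable setting thus serves only the second query. Its quality is at most $2p\cdot\beta B=2\beta p^2<\varepsilon p/2$. $\square$

## E A Compulsory First Call

Suppose that every strategy must make a call, so that $\emptyset$ is not admissible at step 1.

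**Theorem 2.** Prepend a model of quality $0$ and cost $\alpha^2$, and add $\alpha^2$ to $B$. The two queries remain indistinguishable until $m_1$ is run. The proof gives the same bound with $k+1$ models.

**Theorem 4.** The instance is unchanged. If $\lambda_1<2$, a live delay has a positive score, so the restriction has no effect. If $\lambda_1\ge2$, no single model has a positive score. Every rung, ticket and non-live delay then scores less than a blank, and the maximizers are single blanks or single live delays. Which kind is run does not depend on $x$. Condition on it, and treat step 1 as a zero-price step if a blank is run and as round 1 otherwise. The rest of the proof applies.

**Theorem 5.** On every query, add an independent model $m_0$ with success probability $\eta<\delta^3/2$ and cost $\eta^2$. If $\lambda_1>2/\delta^2$, then $\{0\}$ is the best nonempty set. Otherwise, adding $m_0$ strictly improves every subset of $\{1,2\}$ that can fail, because such a set fails with probability at least $\delta$. So step 1 runs $m_0$, except that it may run $m_2$ on easy queries.

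After $m_0$ fails, the three cases of App. C.3 apply to $\lambda_2$. Every setting therefore has quality at most $1-2\delta+\eta$ or cost at least $(1-\eta)(1-2\delta)$. The competitor pays at most $\eta^2$ more than before. Letting $\eta\to0$ gives the same bounds for cascade routing with three models.
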